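# Intrinsic Volumes in Bayesian Inference with Multiple Optimal Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When several distributions in a statistical model are equally close to the true one, the Bayesian free energy contains a term $-\mu\sqrt n$. Up to normalization, $\mu$ is the first intrinsic volume of the convex hull of the optimal log densities. We ask whether the other intrinsic volumes also appear in Bayesian inference, and prove that all of them do. They are the leading coefficients of the expected elementary symmetric functions of the eigenvalues of one observable matrix, the posterior covariance of the pointwise log likelihoods. The result holds for continuous data and analytic models, with an arbitrary optimal set and without relatively finite variance. A local version gives the curvature measures of the convex hull and the exact asymptotic probability that the posterior is divided among several optimal distributions.

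## 1 Introduction

In Bayesian inference with a misspecified model, the posterior distribution concentrates on the parameters that minimize the Kullback–Leibler divergence from the true distribution [2]. Its remaining spread is measured by the functional variance, which is the penalty term of WAIC [17]. This quantity is the trace of the posterior covariance matrix of the pointwise log likelihoods. We call that matrix the functional covariance matrix. Its principal components were studied by Iba [7].

If the log density ratio has a relatively finite variance, the expected functional variance converges to a constant, even in singular models [16, 18]. Watanabe [18] gave an example without this condition in which it grows as $n^{1/3}$. In both cases the optimal distribution is unique.

Nagayasu and Watanabe [11] treated finitely many optimal distributions. Their expansion of the free energy has two new ingredients: the probability $\alpha_i$ that the $i$-th distribution has the largest likelihood, and the expected maximum $\mu$ of a Gaussian process. The random choice of one winner also occurs in Bayesian model selection [6, 19]. More recently, Jin [8] showed how learning coefficients select among optimal parameters, and Mildner [9] obtained contraction rates toward general optimal sets. To our knowledge, the spectrum of the functional covariance matrix is unknown when the optimal distribution is not unique.

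Both constants of [11] have a geometric meaning. Let $\mathcal K$ be the convex hull of the optimal log densities. In the limit, the $\alpha_i$ are the external angles of $\mathcal K$ at its vertices, and $\sqrt{2\pi}\mu$ is its first intrinsic volume. Convex geometry places these at orders $0$ and $1$ of a sequence of invariants. This raises the question: *do the higher orders also govern Bayesian inference, and through which observable?*

In this paper we show that the characteristic polynomial of the functional covariance matrix gives every order. The optimal set may be a continuum, and $\mathcal K$ may have infinite dimension.

## 2 Main Result

This section fixes the framework and states the results.

Let $X,X_1,X_2,\ldots$ be independent with density $q$ on $\mathbb R^N$. We write $\mathbb E_X$ and $\mathbb E$ for expectations over $X$ and $X^n=(X_1,\ldots,X_n)$. Let $p(x|w)$ be a model and $\varphi$ a prior probability measure on a compact set $W\subset\mathbb R^d$. For a fixed $\beta>0$, the posterior is proportional to $\prod_i p(X_i|w)^\beta\varphi(dw)$. Its mean, variance and covariance are $\mathbb E_w$, $\mathbb V_w$ and $\mathrm{Cov}_w$. Put

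$$L(w)=-\mathbb E_X[\log p(X|w)],\quad L_0=\min_W L,\quad K=L-L_0,\quad W_0=\{w\in W:K(w)=0\}.$$

The generalization loss is $G_n(\beta)=-\mathbb E_X[\log\mathbb E_w[p(X|w)]]$. The functional covariance matrix is

$$\Sigma_n=\big(\mathrm{Cov}_w(\log p(X_i|w),\log p(X_j|w))\big)_{i,j=1}^n .\tag{1}$$

We denote by $e_k$ the $k$-th elementary symmetric function of the eigenvalues of a matrix, with $e_0=1$. Thus $e_1(\Sigma_n)$ is the functional variance.

We make three assumptions.

**(A1)** The density $q$ is positive and locally Lipschitz on a connected open set $\Omega$, and vanishes outside it.

**(A2)** For some open $W^*\subset\mathbb C^d$ containing $W$, $\log p(x|w)$ extends to $\Omega\times W^*$, holomorphic in $w$ and real for real $w$. It and its first two derivatives in $x$ are jointly continuous. All moments of $\sup_{W^*}|\log p(X|w)|$ are finite.

**(A3)** For some $c,\gamma>0$, a ball of radius $\epsilon\le1$ centered in $W_0$ has prior mass at least $c\epsilon^\gamma$.

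Let $\mathcal H$ be the subspace of $L^2(q)$ of functions with mean zero, with norm $|\cdot|$. Define

$$\ell(x,w)=\log p(x|w)+L(w),\qquad \mathcal K=\overline{\mathrm{conv}}\{\ell(\cdot,w):w\in W_0\}\subset\mathcal H .\tag{2}$$

This set is compact. Let $\mathscr L$ be the centered Gaussian process on $\mathcal K$ with covariance $\mathbb E_X[y(X)y'(X)]$. It has a continuous affine version, constructed in Section 3.

The intrinsic volumes of a compact convex set $A\subset\mathbb R^D$ are defined by Steiner's formula: its $\epsilon$-neighborhood has volume $\sum_k\omega_{D-k}V_k(A)\epsilon^{D-k}$, where $\omega_j$ is the volume of the unit $j$-ball [12]. In a Hilbert space, $V_k$ is the supremum over finite-dimensional compact convex subsets. We use Tsirelson's formula [14, 15]: for $z>0$,

$$\mathbb E\Big[\exp\max_{y\in\mathcal K}\Big(z\mathscr L(y)-\frac{z^2}{2}|y|^2\Big)\Big]=\sum_{k\ge0}V_k(\mathcal K)\Big(\frac z{\sqrt{2\pi}}\Big)^k<\infty.\tag{3}$$

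Its linear term is Sudakov's identity $\mu:=\mathbb E[\max_{\mathcal K}\mathscr L]=V_1(\mathcal K)/\sqrt{2\pi}$.

**Theorem 1.** *Under (A1)–(A3), for every $k\geq 1$,*

$$\mathbb E[e_k(\Sigma_n)]=V_k(\mathcal K)\Big(\frac{\sqrt n}{\beta\sqrt{2\pi}}\Big)^k+o(n^{k/2}).\tag{4}$$

The leading term depends neither on the prior nor on the singularities of the model. It is nonzero exactly when $k\le\dim\mathcal K$.

Theorem 1 is the case $f=1$ of a local statement. Let $b_n=\mathbb E_w[\ell(\cdot,w)]\in\mathcal H$, and let $y_z$ be the unique maximizer in (3).

**Theorem 2.** *Under (A1)–(A3), there are unique finite measures $\Phi_0,\Phi_1,\ldots$ on $\mathcal K$ such that, for all $z>0$ and bounded continuous $f$ on $\mathcal H$,*

$$\mathbb E\big[f(y_z)\,e^{z\mathscr L(y_z)-z^2|y_z|^2/2}\big]=\sum_{k\ge0}\Big(\frac z{\sqrt{2\pi}}\Big)^k\int f\,d\Phi_k .\tag{5}$$

*The total mass of $\Phi_k$ is $V_k(\mathcal K)$, and for every $k\ge0$,*

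$$\lim_{n\to\infty}\Big(\beta\sqrt{2\pi/n}\Big)^k\,\mathbb E[f(b_n)\,e_k(\Sigma_n)]=\int f\,d\Phi_k .\tag{6}$$

In finite dimension, (5) is the Gaussian form of the local Steiner formula, and the $\Phi_k$ are the curvature measures of $\mathcal K$ [12]. For a polytope,

$$\Phi_k=\sum_{\dim F=k}\alpha(F)\,\mathrm{Vol}_k|_F ,\tag{7}$$

where $\alpha(F)$ is the external angle at the face $F$ (see the Appendix).

For the first corollary, suppose that there are $m<\infty$ optimal distributions and that their log densities are affinely independent, so that $\mathcal K$ is a simplex. Partition $W$ into neighborhoods $W_1,\ldots,W_m$ of the corresponding parts of $W_0$. Let $a_n$ be the vector of their posterior probabilities.

**Corollary 1.** *Let $F$ be the face spanned by a set $J$ of $k+1$ optimal distributions. Let $\psi$ be a continuous function on the probability simplex that vanishes when $\min_{i\in J}a_i<\epsilon$, for some $\epsilon>0$. Then*

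$$\lim_{n\to\infty}(\beta\sqrt{2\pi n})^k\,\mathbb E[\psi(a_n)]=\frac{\alpha(F)}{k!\,\mathrm{Vol}_k(F)}\int\psi(a)\,\frac{da}{\prod_{i\in J}a_i}.\tag{8}$$

*The integral is over probability vectors supported on $J$, and $da$ is Lebesgue measure in any $k$ of these coordinates.*

The case $k=0$ gives the probabilities $\alpha_i$ of [11]. For $k\ge1$, the weights of a divided posterior follow Haldane's improper distribution, whatever the prior was.

**Corollary 2.** *Under (A1)–(A3),*

$$\mathbb E[G_n(\beta)]=L_0-\frac{\mu}{2\beta\sqrt n}+o\Big(\frac1{\sqrt n}\Big).\tag{9}$$

In [11], this was derived for $\beta=1$ and finitely many optimal distributions, each with relatively finite variance, on the assumption that an expansion exists.

## 3 Definitions and Notation

Here we introduce coordinates on $\mathcal H$ and record two elementary estimates.

The letter $c$ denotes a positive constant that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-s})$ for every $s$. By the Cauchy–Schwarz inequality, the complement can be ignored when we average a variable whose second moment grows at most polynomially.

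**Function space.** Choose a bounded open set $W'\supset W$ with closure in $W^*$. Let $\mathcal B$ be the real Hilbert space of square integrable holomorphic functions on $W'$ that are real at real points. Its norm $\|\cdot\|$ controls the supremum on any compact subset of $W'$ and the Lipschitz constant on $W$. By (A2), $x\mapsto\ell(x,\cdot)$ is a $C^2$ map from $\Omega$ to $\mathcal B$, and $\|\ell(X,\cdot)\|$ has all moments.

**Coordinates.** The functions $-\mathrm{div}(q\xi)/q$, with $\xi\in C_c^\infty(\Omega;\mathbb R^N)$, are bounded and form a dense subspace of $\mathcal H$. Indeed, let $h\in\mathcal H$ be orthogonal to them. By mollification, $\int h\,\mathrm{div}(q\xi)\,dx=0$ also for compactly supported Lipschitz $\xi$. Hence $\nabla h=0$ as a distribution, and $h=0$ because $\Omega$ is connected.

Choose an orthonormal basis $h_j=-\mathrm{div}(q\xi_j)/q$ of $\mathcal H$. Integration by parts gives

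$$g_j(w):=\mathbb E_X[h_j(X)\ell(X,w)]=\mathbb E_X[\xi_j(X)\cdot\nabla_x\ell(X,w)].\tag{10}$$

By Parseval's identity in $L^2(q;\mathcal B)$,

$$\ell(x,\cdot)=\sum_j h_j(x)g_j,\qquad\sum_j\|g_j\|^2<\infty .\tag{11}$$

Let $\mathcal E$ be the closed span of the $g_j$ in $\mathcal B$. It contains $\ell(x,\cdot)$ for almost every $x$, hence for every $x\in\Omega$. It therefore also contains the derivatives of $\ell$ in $x$.

**Gaussian process.** Put $\mathscr L_n=n^{-1/2}\sum_i\ell(X_i,\cdot)$. The posterior is proportional to $\exp(\beta\sqrt n\mathscr L_n-\beta nK)\varphi$. All moments of $\|\mathscr L_n\|$ are bounded in $n$. By the central limit theorem in Hilbert space, $\mathscr L_n$ converges in law to $\sum_j\zeta_jg_j$, where the $\zeta_j$ are independent standard normal variables.

This series converges in $\mathcal B$ almost surely. Consequently $\mathscr L(y)=\sum_j\zeta_j\mathbb E_X[h_jy]$ converges uniformly on $\mathcal K$, which gives the version used above. We also write $\mathscr L$ for $\sum_j\zeta_jg_j$.

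**Covariance.** For a probability measure $\Pi$ on $W$, put $C=(\mathrm{Cov}_\Pi(g_i,g_j))_{i,j\ge1}$. For a finite index set $I$, write $g_I=(g_j)_{j\in I}$ and let $C^I$ be the principal submatrix. Then $e_k(C)=\sum_{|I|=k}\det C^I$. We write $C_n$ when $\Pi$ is the posterior, and $[r]=\{1,\ldots,r\}$.

For $u=(u_1,\ldots,u_k)$, put $\Delta_u(w_0,\ldots,w_k)=\det(u_i(w_j)-u_i(w_0))_{i,j=1}^k$. Andréief's identity, applied to $(1,u)$ and $(1,v)$, gives

$$\det\mathrm{Cov}_\Pi(u,v)=\frac1{(k+1)!}\int\Delta_u\Delta_v\,d\Pi^{k+1},\qquad e_k(C)=\frac1{(k+1)!}\int D\,d\Pi^{k+1}.\tag{12}$$

Here $D=\sum_{|I|=k}\Delta_{g_I}^2$, and $\sqrt D/k!$ is the volume of the simplex with vertices $\ell(\cdot,w_0),\ldots,\ell(\cdot,w_k)$.

**Lemma 1.** *(i) W.o.p., the following holds for all continuous $s$ with $\sup_W|s|\le\sqrt n$. The posterior formed from the prior proportional to $e^s\varphi$ gives mass at most $1/n$ to $\{K>n^{-3/8}\}$. In particular, its mean of $K^2$ is at most $cn^{-3/4}$.*

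*(ii) If continuous functions $v_n$ converge uniformly to $v$ on $W$, then*
$$\frac1{\beta\sqrt n}\log\int e^{\beta\sqrt nv_n-\beta nK}d\varphi\to\max_{W_0}v.$$

*Proof.* A ball of radius $1/n$ centered in $W_0$ has prior mass at least $cn^{-\gamma}$, and $nK\le c$ on it. W.o.p., $\sup_W|\mathscr L_n|\le n^{1/10}$. The mass in (i) is then at most $cn^\gamma\exp(2\sqrt n+2\beta n^{3/5}-\beta n^{5/8})$.

In (ii), such a ball about a maximizer of $v$ on $W_0$ gives the lower bound. The upper bound follows from $\max_W(v_n-\sqrt nK)\to\max_{W_0}v$. ∎

## 4 Asymptotic Properties of Functional Covariance

In this section we prove Theorem 2 and Corollary 2. The central limit theorem is not sufficient, because the expectation in (6) can be carried by samples of total probability $n^{-k/2}$. We use an exact change of variables in the sample space instead.

**Example.** In the regression problem of [11], the input is uniform on $(-2,2)$, the noise is Gaussian, the true function is a trapezoid, and the model is a sigmoid. Take $\Omega=(-2,2)\times\mathbb R$ and a uniform prior on a box containing the two optimal parameters. Then (A1)–(A3) hold and $\mathcal K$ is a segment, so only $V_0$ and $V_1$ are nonzero.

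In contrast, let $q$ be the standard normal density on $\mathbb R^2$, and let $p(x|w)=\pi^{-1}(1+|x-w|^2)^{-2}$ with a uniform prior on the circle $|w|=1$. Every parameter is optimal. The polynomials $1+|x-w|^2$ are irreducible and pairwise nonproportional, so their logarithms are linearly independent modulo constants. Hence this one-parameter model has $V_k(\mathcal K)>0$ for every $k$.

### A relative bound for determinants

**Lemma 2.** *For each $k$ there is $A_k$ such that, for all probability measures $\Pi$ on $W$ and all $u,v\in\mathcal E^k$,*

$$|\det\mathrm{Cov}_\Pi(u,v)|\le A_k\,e_k(C)\prod_{i=1}^k\|u_i\|\,\|v_i\| .\tag{13}$$

*Proof.* By (12), it suffices to prove $|\Delta_u|\le c\sqrt D\prod_i\|u_i\|$ on $W^{k+1}$. By compactness we may work near one point.

By (11), the series defining $D$ converges locally uniformly on $(W')^{k+1}$, so $D$ is analytic. If $D$ vanishes identically near the point, so do all $\Delta_{g_I}$, and hence all $\Delta_u$.

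Otherwise we apply Hironaka's resolution theorem [16, Theorem 2.3]. It gives a proper analytic map $\pi$ from a manifold onto a neighborhood of the point. About each point of the manifold there are coordinates $t$ in which $D\circ\pi$ is a monomial times a nonvanishing function. Since $D\ge0$, the monomial is a square $t^{2\kappa}$. Choose a small closed complex polydisc, of radius $\rho$, on which $\pi$ is holomorphic with values in $(W')^{k+1}$.

For real $t$ we have $|\Delta_{g_I}\circ\pi|\le c|t^\kappa|$. Therefore the Taylor series of $\Delta_{g_I}\circ\pi$ is divisible by $t^\kappa$. Divisibility is preserved by linear combinations and by uniform limits on the polydisc. It thus holds for $\Delta_u\circ\pi$ whenever $u\in\mathcal E^k$. The maximum principle on the polydisc gives

$$|\Delta_u\circ\pi(t)/t^\kappa|\le\rho^{-|\kappa|}\sup|\Delta_u\circ\pi|\le c\prod_i\|u_i\|.$$

Since $\pi$ is proper, finitely many such charts cover the preimage of a compact neighborhood of the point. ∎

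Summing (13) over $u=v=g_I$ with $I\not\subset[r]$, and using (11), we obtain

$$0\le e_k(C)-e_k(C^{[r]})\le\epsilon_{k,r}\,e_k(C),\qquad\lim_{r\to\infty}\epsilon_{k,r}=0,\tag{14}$$

uniformly in $\Pi$.

### Moving the sample

Fix a finite set $I$ and $z>0$. Let $B\subset\mathbb R^I$ be the closed ball about $0$ of radius $z\max_W|g_I|$. For $\tau\in B$, put

$$T_\tau(x)=x+n^{-1/2}\sum_{j\in I}\tau_j\xi_j(x).$$

For large $n$, this is a diffeomorphism of $\Omega$ equal to the identity outside a fixed compact set. We apply it to samples coordinatewise. The density $q_\tau$ of $T_\tau(X)$ satisfies

$$q_\tau(T_\tau x)\det DT_\tau(x)=q(x).\tag{15}$$

For $\mathbf x\in\Omega^n$, put $R_\tau(\mathbf x)=\prod_iq_\tau(x_i)/q(x_i)$. Also put

$$\zeta^{(n)}=n^{-1/2}\sum_ih_I(X_i),\qquad\Psi(\tau,\tau')=\log\frac{R_{\tau'}(T_\tau X^n)}{R_\tau(T_\tau X^n)}.$$

**Lemma 3.** *(i) $\sup_B|\log R_\tau(X^n)-\tau\cdot\zeta^{(n)}+|\tau|^2/2|\to0$ in probability, and $\mathbb E[\sup_BR_\tau(X^n)^2]\le c$.*

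*(ii) W.o.p., $|\Psi(\tau,\tau')|\le c(|\tau-\tau'|+n^{-1})\log n$ on $B\times B$. Moreover, $\mathbb E[\sup e^{2\Psi}]\le n^c$.*

*Proof.* Let $\theta_\tau=\log(q_\tau/q)$. By (15) and (A1), $\theta_\tau$ is uniformly Lipschitz in $x$, and

$$|\theta_\tau-\theta_{\tau'}|\le c|\tau-\tau'|/\sqrt n,\qquad \sqrt n\,\theta_\tau\to\tau\cdot h_I\quad\text{almost everywhere}.$$

Since $\mathbb E_X[e^{\theta_\tau}]=1$,

$$n\mathbb E_X[\theta_\tau]=-\tfrac n2\mathbb E_X[\theta_\tau^2]+O(n^{-1/2})\to-|\tau|^2/2$$

uniformly on $B$. For each $\tau$, the variance of $\log R_\tau-\tau\cdot\zeta^{(n)}$ tends to zero by bounded convergence. By Hoeffding's inequality, the centered process $\log R_\tau$ has sub-Gaussian increments on the scale $c|\tau-\tau'|$. Chaining on the finite-dimensional ball $B$ gives asymptotic equicontinuity and a uniformly sub-Gaussian supremum. This proves (i).

For fixed $(\tau,\tau')$, $\Psi$ is a sum of $n$ independent terms, each bounded by $c|\tau-\tau'|/\sqrt n$. Its mean is $-n\,\mathrm{KL}(q_\tau\|q_{\tau'})=O(|\tau-\tau'|^2)$. Hoeffding's inequality gives the bound in (ii) with failure probability at most $2e^{-c\log^2n}$. It also gives $\mathbb E[e^{2\Psi}]\le c$. Since $\Psi$ is $c\sqrt n$-Lipschitz, a net of mesh $n^{-2}$ completes the proof. ∎

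### The change of variables

For a sample $\mathbf x$, put $H_{\mathbf x}=n^{-1/2}\sum_i\ell(x_i,\cdot)-\sqrt nK$, and define the convex function

$$U_{\mathbf x}(t)=\frac1{\beta\sqrt n}\log\int\exp\big(\beta\sqrt n(H_{\mathbf x}+t\cdot g_I)\big)d\varphi,\qquad t\in\mathbb R^I.$$

Let $b(\mathbf x)=\nabla U_{\mathbf x}(0)=\mathbb E_w[g_I]$. Write the minimizer of $U_{\mathbf x}(t)+|t|^2/(2z)$ as $-z\,y(\mathbf x)$. Then $y$ is continuous and $y=\nabla U_{\mathbf x}(-zy)$. In particular, both $zb$ and $zy$ lie in $B$.

**Lemma 4.** *Let $f$ be Lipschitz on $\mathbb R^I$. For large $n$, uniformly over all priors on $W$,*

$$\Big|\mathbb E\big[f(b)\det(1+z\beta\sqrt n\,C_n^I)\big]-\mathbb E\big[f(y)R_{zy}\big]\Big|\le c\,n^{-1/7}\sum_{j=0}^{|I|}n^{j/2}\,\mathbb E[e_j(C_n)].\tag{16}$$

*Proof.* Move each sample by its own posterior mean:

$$T(\mathbf x)=T_{zb(\mathbf x)}(\mathbf x).$$

This is a $C^1$ map of $\Omega^n$ into itself. It need not be injective. However, it fixes every coordinate $x_i$ lying outside a fixed compact set. The same is true with $zb$ replaced by $szb$ for $0\le s\le1$. Hence $T$ is properly homotopic to the identity and has degree one. The degree formula gives

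$$\int F(T\mathbf x)\det DT(\mathbf x)\,d\mathbf x=\int F(\mathbf x)\,d\mathbf x$$

for compactly supported continuous $F$.

We have $\partial b_j/\partial x_i=\beta\,\mathrm{Cov}_w(g_j,\nabla_x\ell(x_i,\cdot))$. Thus $DT$ is a block diagonal matrix plus a matrix of rank at most $|I|$. With $\tau=zb(\mathbf x)$, Sylvester's determinant identity gives

$$\det DT=\det\big(1+z\beta\sqrt n\,\mathrm{Cov}_w(g_I,\hat g_I)\big)\prod_i\det DT_\tau(x_i),\tag{17}$$

where

$$\hat g_j=\frac1n\sum_i\nabla_x\ell(x_i,\cdot)\cdot DT_\tau(x_i)^{-1}\xi_j(x_i)\in\mathcal E.$$

The $\hat g_j$ are uniformly bounded in $\mathcal B$. For fixed $n$, the Jacobian, $R_\tau$ and $\prod_iq(T_\tau x_i)/q(x_i)$ are all bounded. By dominated convergence, the degree formula therefore applies to $F=f(y)R_{zy}\prod_iq(x_i)$. Put $y'=y(TX^n)$. Using (15), we obtain the exact identity

$$\mathbb E[f(y)R_{zy}]=\mathbb E\Big[f(y')\,e^{\Psi(zb,zy')}\det\big(1+z\beta\sqrt n\,\mathrm{Cov}_w(g_I,\hat g_I)\big)\Big].\tag{18}$$

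By (10) and concentration of bounded sums in Hilbert space, w.o.p.

$$\Big\|\frac1n\sum_i\xi_j(X_i)\cdot\nabla_x\ell(X_i,\cdot)-g_j\Big\|\le n^{-1/3}\qquad(j\in I).$$

This event and the event of Lemma 3(ii) do not involve the prior. The complement of their intersection is negligible in (16) and (18), because the determinants are $O(n^{|I|/2})$ and $\mathbb E[\sup e^{2\Psi}]\le n^c$. On the intersection, Taylor's formula in $x$ gives

$$\|\hat g_j-g_j\|\le cn^{-1/3},\qquad\sup_W|H_{T\mathbf x}-H_{\mathbf x}-zb\cdot g_I|\le cn^{-1/3}.\tag{19}$$

The second bound shows that $|U_{T\mathbf x}(t)-U_{\mathbf x}(t+zb)|\le cn^{-1/3}$ for all $t$. The strongly convex function $U_{\mathbf x}(t+zb)+|t|^2/(2z)$ has zero gradient at $t=-zb$. It follows that $|y'-b|\le cn^{-1/6}$. By Lemma 3(ii),

$$f(y')e^{\Psi(zb,zy')}=f(b)+O(n^{-1/7}).$$

Finally, expand the determinant in (18) into principal minors. Multilinearity, Lemma 2 and the first bound in (19) show that it equals

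$$\det(1+z\beta\sqrt n\,C_n^I)+O(n^{-1/3})\sum_{j\le|I|}n^{j/2}e_j(C_n).$$

The first term here is at most $c\sum_{j\le|I|}n^{j/2}e_j(C_n)$. Substitution into (18) proves (16). ∎

### The limit for $C_n$

We first show that, for every $k$,

$$\sup_\varphi\,\sup_n\ n^{k/2}\,\mathbb E[e_k(C_n)]<\infty,\tag{20}$$

where the supremum is over all priors. Put $m_{k,n}=n^{k/2}\mathbb E[e_k(C_n)]$, which is at most $cn^{k/2}$. Choose $r$ with $\epsilon_{k,r}\le1/2$ in (14). Apply (16) with $f=1$ and $z=1$ to each $I\subset[r]$ of size $k$. Lemma 3(i) and the inequality $\det(1+\beta\sqrt nC_n^I)\ge(\beta\sqrt n)^k\det C_n^I$ give

$$m_{k,n}\le c+cn^{-1/7}\sum_{j\le k}m_{j,n}.$$

Induction on $k$ proves (20). Hence the right side of (16) tends to zero.

Now take $I=[r]$ and a prior satisfying (A3). Let $P_r$ give the first $r$ coordinates in $\mathcal H$. The pair $(\mathscr L_n,\zeta^{(n)})$ converges in law to $(\mathscr L,(\zeta_1,\ldots,\zeta_r))$. By Lemma 1(ii), the uniformly Lipschitz functions $U_{X^n}$ converge jointly with this pair, locally uniformly, to

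$$U(t)=\max_{y\in\mathcal K}\big(\mathscr L(y)+t\cdot P_ry\big).$$

Let $y^r$ maximize $\mathscr L(y)-\frac z2|P_ry|^2$ on $\mathcal K$. The first-order condition gives $P_ry^r\in\partial U(-zP_ry^r)$. Thus $-zP_ry^r$ minimizes $U(t)+|t|^2/(2z)$, and strong convexity shows that $y(X^n)$ converges jointly to $P_ry^r$.

Let $f\ge0$ be a Lipschitz function of finitely many coordinates, and let $r$ be large enough to include them. Put $\mathscr L^r(y)=(\zeta_1,\ldots,\zeta_r)\cdot P_ry$. Lemmas 3(i) and 4 yield

$$\lim_{n\to\infty}\mathbb E\big[f(b_n)\det(1+z\beta\sqrt n\,C_n^{[r]})\big]=\mathbb E\big[f(y^r)\,e^{z\mathscr L^r(y^r)-z^2|P_ry^r|^2/2}\big].\tag{21}$$

The left side is a limit of polynomials in $z$ of degree at most $r$, for every $z>0$. Their coefficients therefore converge:

$$\phi_{k,r}(f)=\lim_n(\beta\sqrt n)^k\,\mathbb E[f(b_n)e_k(C_n^{[r]})].$$

These numbers are nonnegative and increase with $r$. Call their limit $\phi_k(f)$. By (14) and (20),

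$$\lim_{n\to\infty}(\beta\sqrt n)^k\,\mathbb E[f(b_n)e_k(C_n)]=\phi_k(f).\tag{22}$$

As $r\to\infty$, we have $|P_ry|^2\to|y|^2$ and $\mathscr L^r\to\mathscr L$ uniformly on $\mathcal K$. Hence $y^r\to y_z$. The variables on the right of (21) are uniformly integrable, since Jensen's inequality and Fernique's theorem give

$$\mathbb E\exp\Big(c\Big\|\sum_{j\le r}\zeta_jg_j\Big\|\Big)\le\mathbb E\exp(c\|\mathscr L\|)<\infty.$$

Monotone convergence on the left of (21) now shows that $\sum_k\phi_k(f)z^k$ equals the left side of (5).

Every $b_n$ lies in the compact set $\overline{\mathrm{conv}}\{\ell(\cdot,w):w\in W\}$. On that set, differences of the functions $f$ just used are dense among continuous functions. Hence $\phi_k$ extends to a finite measure, and both (22) and the series identity hold for all continuous $f$. The series identity shows that $\phi_k$ is supported on $\mathcal K$ and determines it uniquely. Put $\Phi_k=(2\pi)^{k/2}\phi_k$. Then (5) holds, and (3) identifies the total mass.

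### From $C_n$ to $\Sigma_n$

It remains to prove, for $k\geq1$,

$$\mathbb E\big|n^{-k/2}e_k(\Sigma_n)-n^{k/2}e_k(C_n)\big|\to0.\tag{23}$$

Let $\bar\Sigma_n$ be the matrix (1) with $\log p$ replaced by $\ell$. Let $\bar\Sigma_n^r$ be the matrix obtained from $\ell^r(x,\cdot)=\sum_{j\le r}h_j(x)g_j$. Put $M=\|\ell\|+\|\ell^r\|$, a function of $x$. Expanding the principal minors multilinearly and applying Lemma 2 gives

$$n^{-k}|e_k(\bar\Sigma_n)-e_k(\bar\Sigma_n^r)|\le c\,e_k(C_n)\Big(\frac1n\sum_i\|\ell-\ell^r\|(X_i)\,M(X_i)\Big)\Big(\frac1n\sum_iM(X_i)^2\Big)^{k-1},$$

with $c$ independent of $r$. For fixed $r$, both averages are within any prescribed distance of their means w.o.p. By (11), the first mean tends to zero as $r\to\infty$, and the second is bounded.

Next, $\bar\Sigma_n^r=\mathbf hC_n^{[r]}\mathbf h^{\mathsf T}$, where $\mathbf h=(h_j(X_i))$ is an $n\times r$ matrix. For every $\epsilon>0$, w.o.p. the eigenvalues of $\mathbf h^{\mathsf T}\mathbf h/n$ lie in $[1-\epsilon,1+\epsilon]$. Together with (14), this shows that for every $\epsilon>0$, w.o.p.

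$$|n^{-k}e_k(\bar\Sigma_n)-e_k(C_n)|\le\epsilon\,e_k(C_n).$$

By (20), the convergence (23) holds for $\bar\Sigma_n$.

Finally, $\log p=\ell-K-L_0$. A principal minor of $\Sigma_n$ is the squared norm of an exterior product of centered functions in the posterior $L^2$ space. In the expansion of that product, $K$ can occur at most once. The triangle and Cauchy–Schwarz inequalities give

$$\big|e_k(\Sigma_n)^{1/2}-e_k(\bar\Sigma_n)^{1/2}\big|^2\le kn\,\mathbb V_w[K]\,e_{k-1}(\bar\Sigma_n).$$

By Lemma 1(i), the right side has expectation $O(n^{k/2-1/4})$. This proves (23). With (22), it completes the proof of Theorems 1 and 2. ∎

### The generalization loss

Let $\mathbb V_w^{t,x}$ denote the posterior variance for the prior proportional to $p(x|w)^t\varphi(dw)$. This prior satisfies (A3). Taylor's formula for $t\mapsto\log\mathbb E_w[p(x|w)^t]$ gives

$$G_n(\beta)=L_0+\mathbb E_w[K]-\mathbb E_X\int_0^1(1-t)\,\mathbb V_w^{t,X}[\log p(X|w)]\,dt.\tag{24}$$

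Since the divergence of the posterior from the prior is nonnegative, $U_{X^n}(0)\le\mathbb E_w[H_{X^n}]$. Thus

$$0\le\sqrt n\,\mathbb E_w[K]\le\mathbb E_w[\mathscr L_n]-U_{X^n}(0).$$

By Lemma 1, the right side is at most a variable tending to zero in probability. It is also at most $2\sup_W|\mathscr L_n|+c$. Hence $\sqrt n\,\mathbb E[\mathbb E_w[K]]\to0$.

Equation (21) with $r=1$ and $f=1$ shows that

$$Q(v)=\lim_n\beta\sqrt n\,\mathbb E[\mathbb V_w[v]]$$

exists for $v=g_1$, and that it is the same for all priors satisfying (A3). The basis may begin with any unit vector of the form $-\mathrm{div}(q\xi)/q$. The same conclusion therefore holds on a dense subspace of $\mathcal E$. By (13) and (20), $\sqrt n\,\mathbb E[\mathbb V_w[v]]\le c\|v\|^2$ uniformly over priors, so it holds on all of $\mathcal E$. Dominated convergence and (22) give

$$\mathbb E_X[Q(\ell(X,\cdot))]=\phi_1(1)=\mu.$$

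By Lemma 1(i), $\sqrt n\,\mathbb E[\mathbb V_w^{t,x}[K]]\to0$ for each $t$ and $x$. This quantity is also at most $c(1+\sup_W|\log p(x|w)|)$: use Lemma 1(i) when the supremum is at most $\sqrt n$, and the boundedness of $K$ otherwise. Consequently,

$$\beta\sqrt n\,\mathbb E\big[\mathbb V_w^{t,x}[\log p(x|w)]\big]\to Q(\ell(x,\cdot)),$$

with an integrable bound in $(t,x)$. Since $\int_0^1(1-t)\,dt=1/2$, equation (24) yields (9). ∎

## 5 Exact Calculation

We check the constants in a model whose posterior is explicit. Let $q$ be the standard normal density on $\mathbb R^N$, $N\ge2$. Let $p(x|w)$ be the normal density with mean $w$ and identity covariance, with a uniform prior on the sphere $|w|=\rho$. Then $\mathcal K$ is an $N$-dimensional ball of radius $\rho$, so

$$V_k(\mathcal K)=\binom Nk\frac{\omega_N}{\omega_{N-k}}\rho^k.$$

Put $S=\sum_iX_i$. The posterior is a von Mises–Fisher distribution with mean $\rho A(\beta\rho|S|)S/|S|$, where $A(s)\uparrow1$ and $A'(s)=O(s^{-2})$. The derivative of this mean with respect to $S$ is $\beta$ times the posterior covariance of $w$. Its eigenvalues are therefore the nonzero eigenvalues of $\beta C_n$. They are $\rho A/|S|$, with multiplicity $N-1$, and $\beta\rho^2A'$.

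For $k<N$, the last eigenvalue is negligible. Since $S/\sqrt n$ is standard normal,

$$(\beta\sqrt{2\pi n})^k\,\mathbb E[e_k(C_n)]\to\binom{N-1}k\pi^{k/2}\rho^k\,\frac{\Gamma((N-k)/2)}{\Gamma(N/2)}=V_k(\mathcal K).$$

For $k=N$, the posterior mean is a diffeomorphism from $\mathbb R^N$ onto the open ball. Its Jacobian integrates to $\omega_N\rho^N$. The density of $S$ is $(2\pi n)^{-N/2}e^{-|S|^2/2n}$, so the limit is again $V_N(\mathcal K)$.

For $N=3$, the three limits are $4\rho$, $2\pi\rho^2$ and $4\pi\rho^3/3$. The first two come from typical samples. The third comes from the rare samples with $|S|=O(1)$.

## 6 Discussion

The same formula covers two different mechanisms. Where $\mathcal K$ is curved, a typical posterior has a small spread along the optimal set. Where $\mathcal K$ has a flat face, the posterior is rarely divided, but its spread is then of order one. Theorem 1 adds these contributions with the weights of Steiner's formula. Because rare samples can dominate, (4) is a statement about expectations. It does not provide a consistent estimator from one data set.

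The constant of the free energy bounds every order. Chevet's inequality $V_k\le V_1^k/k!$ [3] gives

$$\lim_n(\beta/\sqrt n)^k\,\mathbb E[e_k(\Sigma_n)]\le\mu^k/k!.$$

Some continuity assumption on the data is necessary. Take a fair coin and two Bernoulli distributions with parameters $1/5$ and $4/5$, as in [5], with equal prior weights. The local limit theorem for the binomial distribution gives

$$\sqrt n\,\mathbb E[e_1(C_n)]=\frac{(\log4)^2}{2\sqrt{2\pi}}\sum_{j\equiv n\ (\mathrm{mod}\ 2)}\frac1{\cosh^2(\beta j\log2)}+o(1).$$

The Fourier transform of $\cosh^{-2}$ is positive. By Poisson summation, the even and odd sums differ, so no limit exists.

Several ideas in the proof come from earlier work. If the empirical process is exactly Gaussian and finite-dimensional, the result is essentially the weak continuity of Hessian measures [13] combined with their Steiner formula [4]. Identity (18) is a finite-sample analogue of degree formulas on Wiener space [20]. Differentiating with respect to the data to obtain local limit estimates is the method of [1]. Lemma 2 adapts Watanabe's factorization of the log density ratio [16] to simplices of $k+1$ parameters. Intrinsic volumes have also appeared in statistics through Gaussian maximum likelihood [14] and the minimax regret of Gaussian location models [10]. The present result concerns a misspecified posterior with non-Gaussian data, and it remains valid on events too rare for weak convergence to detect.

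## 7 Conclusion

We showed that the expected characteristic polynomial of the functional covariance matrix determines, coefficient by coefficient, all intrinsic volumes of the convex hull of the optimal log densities. The selection probabilities and the $\sqrt n$ coefficient of Nagayasu and Watanabe are the terms of orders zero and one. We have not obtained convergence rates, estimates uniform in $k$, or the corresponding results for data with discrete components.

## Appendix

We prove (7) and Corollary 1.

Let $\mathcal K$ be a polytope in a linear subspace of dimension $D_0$. Then $\mathscr L(y)=\zeta\cdot y$ for a standard normal vector $\zeta$ in that subspace, and $zy_z$ is the point of $z\mathcal K$ nearest to $\zeta$. The left side of (5) equals

$$(2\pi)^{-D_0/2}\int f(y_z)\,e^{-|\zeta-zy_z|^2/2}\,d\zeta.$$

On the region where $y_z$ lies in the relative interior of a $k$-face $F$, write $\zeta=zy+\nu$. Here $y\in F$, and $\nu$ belongs to the normal cone at $F$. The Jacobian is $z^k$. By definition, $\alpha(F)$ is the standard Gaussian measure of that cone in its $(D_0-k)$-dimensional span. The region therefore contributes $(z/\sqrt{2\pi})^k\alpha(F)\int_Ff\,d\mathrm{Vol}_k$. This proves (7).

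Now let $\mathcal K$ be a simplex, and let $y(a)$ be the point with barycentric coordinates $a$. Write $F_{J'}$ for the face spanned by $J'$. By (12), a measure that gives weights $a$ to the optimal distributions has

$$e_k(C)=E(a):=\sum_{|J'|=k+1}\big(k!\,\mathrm{Vol}_k(F_{J'})\big)^2\prod_{i\in J'}a_i .$$

On the support of $\psi$ we have $E\ge\delta$ for some $\delta>0$. Define $f(y(a))=\psi(a)/E(a)$ on that support and $f=0$ elsewhere on $\mathcal K$. Extend $f$ to a bounded continuous function on $\mathcal H$.

By Lemma 1(i) and uniform continuity, there is a deterministic sequence $\eta_n\to0$ such that w.o.p.

$$|f(b_n)-f(y(a_n))|+|e_k(C_n)-E(a_n)|\le\eta_n.$$

If $\psi(a_n)\neq0$, then $e_k(C_n)\ge\delta/2$ for large $n$. If $\psi(a_n)=0$, then $|f(b_n)|\le\eta_n$. In both cases,

$$|\psi(a_n)-f(b_n)e_k(C_n)|\le c\,\eta_n\,e_k(C_n).$$

By (20) and (22), the left side of (8) equals $\int f\,d\Phi_k$. In (7), only the face $F=F_J$ contributes. On that face,

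$$d\mathrm{Vol}_k=k!\,\mathrm{Vol}_k(F)\,da,\qquad E(a)=\big(k!\,\mathrm{Vol}_k(F)\big)^2\prod_{i\in J}a_i.$$

Substitution gives (8). ∎

## References

[1] Bally, V., & Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. Bernoulli, 22, 2442–2485.

[2] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. Annals of Mathematical Statistics, 37, 51–58.

[3] Chevet, S. (1976). Processus gaussiens et volumes mixtes. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 36, 47–65.

[4] Colesanti, A., & Hug, D. (2000). Steiner type formulas and weighted measures of singularities for semi-convex functions. Transactions of the American Mathematical Society, 352, 3239–3263.

[5] Grünwald, P., & van Ommen, T. (2014). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. arXiv:1412.3730.

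[6] Huggins, J. H., & Miller, J. W. (2023). Reproducible model selection using bagged posteriors. Bayesian Analysis, 18, 79–104.

[7] Iba, Y. (2023). W-kernel and essential subspace for frequentist evaluation of Bayesian estimators. arXiv:2311.13017.

[8] Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

[9] Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

[10] Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[11] Nagayasu, S., & Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

[12] Schneider, R. (2014). Convex Bodies: The Brunn–Minkowski Theory, 2nd ed. Cambridge University Press.

[13] Trudinger, N. S., & Wang, X.-J. (1999). Hessian measures II. Annals of Mathematics, 150, 579–604.

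[14] Tsirelson, B. S. (1985). A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II. Theory of Probability and Its Applications, 30, 820–828.

[15] Vitale, R. A. (1996). The Wills functional and Gaussian processes. Annals of Probability, 24, 2172–2178.

[16] Watanabe, S. (2009). Algebraic Geometry and Statistical Learning Theory. Cambridge University Press.

[17] Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. Journal of Machine Learning Research, 11, 3571–3594.

[18] Watanabe, S. (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. Journal of Physics: Conference Series, 233, 012014.

[19] Yang, Z., & Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. Proceedings of the National Academy of Sciences, 115, 1854–1859.

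[20] Üstünel, A. S., & Zakai, M. (2000). Transformation of Measure on Wiener Space. Springer.
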